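# L²-PROJECTION OF KERNEL DENSITY ESTIMATES FOR GAUSSIAN MIXTURES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimate with negative values can be made into a density by L²-projection or by normalizing its positive part. We compare these corrections as the dimension $d$ grows, allowing each its best kernel. The unknown density is an arbitrary location mixture of standard Gaussians. The worst-case mean integrated squared error must be at most a small fixed fraction of the squared norm of one Gaussian. The uncorrected estimate then needs $e^{(1/2+o(1))d}$ observations and its normalized positive part needs $d^{(1/2+o(1))d}$. For the L²-projection, $\exp(\Theta(d^{2/3}))$ observations are necessary and sufficient. The upper bound uses a specially constructed kernel. The lower bound holds for every kernel and every data-dependent threshold.

**Résumé.** Nous estimons un mélange de gaussiennes de covariance identité en dimension $d$, avec une erreur quadratique normalisée petite et fixée. Pour le meilleur noyau, il faut $e^{(1/2+o(1))d}$ observations sans correction, $d^{(1/2+o(1))d}$ après normalisation de la partie positive, et $\exp(\Theta(d^{2/3}))$ après projection dans L².

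**Mathematics Subject Classification.** 62G07.

*Keywords and phrases:* Negative kernels, Projection, Gaussian mixtures, Curse of dimensionality.

## 1. Introduction

Kernels with negative values reduce the bias of a density estimate $\hat p$, but $\hat p$ may then fail to be a density. There are two standard corrections. The first normalizes the positive part of $\hat p$ and never increases the L¹ error [5]. The second subtracts a constant before taking the positive part and never increases the L² error [8, 9]. Musso and Oudjane [13] treat the second as an L²-projection, extend it to linear constraints, and give a way of computing it that is intended for high dimension. In their one-dimensional simulations with Bartlett's kernel and no further constraint, $\hat p$ and its two corrections have nearly the same error. They ask for cases where the L²-projection does much better than the normalized positive part.

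We ask a stronger question: can the projection change the way in which the required sample size grows with the dimension? The guarantees of [8, 9, 13] do not say how much is gained. In [10], truncation and normalization are shown to leave the integrated squared error asymptotically unchanged in dimension one, under a tail condition. Studies of kernel estimates in growing dimension, from [7] to [1, 11], concern uncorrected estimates. Thresholding of wavelet coefficients is known to outperform linear estimates [6], but the projection only thresholds the values of the estimate, at a single level.

For location mixtures of standard Gaussians and a normalized L² risk, the answer is yes. The logarithm of the required sample size has order $d$ without correction, $d\log d$ after normalization, and exactly $d^{2/3}$ after projection. The last result is the main one.

The closest precedent for the exponent is noisy population recovery on $\{0,1\}^d$, where accuracy $\delta$ costs $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ observations when $\delta$ is not too small [4, 14]. A Gaussian density varies by a factor $e^{\Theta(\sqrt d)}$ across the shell carrying its L² norm, which suggests taking $\log(1/\delta)=\sqrt d$. We use no result of those papers, but we borrow their idea of reducing the problem to the growth of an analytic function.

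Section 2 states the result and treats the two competing estimates. Section 3 constructs a kernel that attains the exponent $2/3$. Section 4 shows that no kernel does better. Three auxiliary lemmas are proved in the Appendix.

## 2. Sample sizes for a negative kernel estimate and its corrections

### 2.1. The two corrections: a brief review

A *kernel* is any bounded integrable Borel function $K$ on $\mathbb R^d$ with $\int K=1$. The bandwidth is absorbed into $K$. For an i.i.d. sample $X_1,\dots,X_N$ with density $p$, set

$$\hat p=\frac1N\sum_{i=1}^N K(\cdot-X_i),\qquad g_1^*=\frac{\hat p^+}{\int\hat p^+},\qquad g^*=(\hat p-\alpha^*)^+,$$

where $\alpha^*\ge0$ is determined by $\int g^*=1$. We write $\|\cdot\|$ for the L² norm.

Let $\Pi$ be the projection of L² on the closed convex set $\{g\ge0,\ \int g\le1\}$. It is 1-Lipschitz, and

$$\Pi f=(f-\alpha)^+,\qquad \alpha=\min\Big\{t\ge0:\int(f-t)^+\le1\Big\}.\tag{1}$$

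The argument is that of [13, Proposition 2.2]: with $h=(f-\alpha)^+$, every $g$ in the set satisfies $\langle f-h,g\rangle\le\alpha=\langle f-h,h\rangle$. In particular $g^*=\Pi\hat p$.

### 2.2. Formulation of the problem and main result

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and put $\tau=\|\varphi\|^2=(4\pi)^{-d/2}$. The risk of an estimate $\tilde p$ is

$$\mathcal R(\tilde p)=\sup_{p=\varphi*\mu}\ \frac{\mathbb E\|\tilde p-p\|^2}{\tau},$$

where $\mu$ ranges over all probability measures on $\mathbb R^d$. Every mixture satisfies $\|p\|^2\le\tau$, and the zero estimate has risk one. A mixture of $k$ Gaussians satisfies $\|p\|^2\ge\tau/k$, so for bounded $k$ this risk controls the usual relative error.

Let $N_0$, $N_1$ and $N_2$ be the smallest sample sizes for which some kernel gives risk at most $\varepsilon$ to $\hat p$, $g_1^*$ and $g^*$ respectively. The kernel may depend on $d$, $N$ and $\varepsilon$, but not on $\mu$ or on the data.

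**Theorem 2.1.** *Fix $\varepsilon>0$ and let $d\to\infty$.*

1. *If $\varepsilon<1$, then $\log N_0\sim d/2$.*
2. *If $\varepsilon<1/40$, then $\log N_1\sim (d/2)\log d$.*
3. *There are absolute constants $\varepsilon_0,c>0$ such that, if $\varepsilon\le\varepsilon_0$, then for some constant $C_\varepsilon$ and all large $d$,*
$$c\,d^{2/3}\le\log N_2\le C_\varepsilon\,d^{2/3}.$$

Part 1 is a consequence of the classical calculation of [18] and is included for comparison. The theorem concerns these three families of estimates and the L² error only. The kernel in part 3 is a theoretical construction, and no constant has been optimized.

Throughout, $Z$ is a standard Gaussian vector, and $[t]_M$ is $t$ clipped to $[-M,M]$. We write

$$u(x)=|x|^2-d/2,\qquad\varphi_0=(2\pi)^{-d/2}e^{-d/4},\qquad\text{so that}\quad\varphi=\varphi_0e^{-u/2}.$$

Let $Q=\mathcal N(0,I/2)$, which has density $\varphi^2/\tau$, and let $Y\sim Q$ be independent of the sample. Then

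$$\frac{\|f\|^2}{\tau}=\mathbb E\,\frac{f(Y)^2}{\varphi(Y)^2},\qquad Q\big(|u|\ge a\sqrt d\big)\le\frac1{2a^2}.\tag{2}$$

The second bound is Chebyshev's inequality. We also use the identity $\langle\varphi,\varphi(\cdot-y)\rangle=\tau e^{-|y|^2/4}$ and the bound $(2\pi er^2/d)^{d/2}$ for the volume of a ball of radius $r$.

### 2.3. The case of the uncorrected estimate

*Proof of part 1.* Let $\phi$ be the characteristic function of $p$, and let $\mathcal FK$ be the Fourier transform of $K$. Plancherel's identity gives

$$\mathbb E\|\hat p-p\|^2=(2\pi)^{-d}\int\Big(|1-\mathcal FK|^2|\phi|^2+\frac{|\mathcal FK|^2(1-|\phi|^2)}N\Big).$$

Take $p=\varphi$ and minimize the integrand pointwise. This yields

$$\mathcal R(\hat p)\ge\mathbb E\,\frac{1-e^{-|Y|^2}}{1+(N-1)e^{-|Y|^2}}.$$

Since $|Y|^2/d\to1/2$ in probability, the right side tends to one when $N\le e^{(1/2-s)d}$, for any fixed $s>0$.

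Conversely, every mixture satisfies $|\phi(t)|^2\le e^{-|t|^2}$, so

$$\mathcal R(\hat p)\le\int|1-\mathcal FK|^2\,dQ+\frac{\|K\|^2}{N\tau}.\tag{3}$$

If $\mathcal FK$ is the indicator of $\{|t|^2\le(1/2+s)d\}$, the right side is at most $o(1)+e^{(1/2+s)d}/N$. This $K$ is not integrable, but the right side of (3) is continuous on L², in which kernels are dense. □

### 2.4. The case of the normalized positive part

*Proof of part 2.* Take the Gaussian kernel with variance $h^2=1/(d\log d)$. Then $g_1^*=\hat p$, and (3) bounds the risk by $h^2d/4+h^{-d}/N$. This gives the upper bound.

Now let $K$ be any kernel and let $N\le d^{(1/2-s)d}$, with $s>0$ fixed. Take $\mu=\frac12\delta_0+\frac12\mathcal N(0,R^2I)$. We can write $X_i=Z_i+RB_iZ_i'$, with independent standard Gaussian vectors $Z_i,Z_i'$ and fair Bernoulli variables $B_i$. As $R\to\infty$, each point with $B_i=1$ moves away from all the other points. Hence, almost surely,

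$$\liminf_{R\to\infty}\int\hat p^+\ge\liminf_{R\to\infty}\frac{\|\hat p\|_1}2\ge\frac{\|K\|_1}{2N}\sum_iB_i.$$

We can therefore fix $R\ge1$ such that $\int\hat p^+\ge\|K\|_1/5$ with probability at least $2/5$. On that event,

$$g_1^*\le\frac5N\sum_ik(\cdot-X_i),\qquad k=\frac{|K|}{\|K\|_1}.$$

Put $r=\log d$. Since $p\le(2\pi)^{-d/2}$, the probability that some $X_i$ lies within distance $r$ of $Y$ is at most $N(er^2/d)^{d/2}=o(1)$. Moreover,

$$\mathbb E\Big[\frac{k(Y-X_1)}{\varphi(Y)};\,|Y-X_1|>r\Big]=\int_{|z|>r}k(z)\int e^{-|z+y|^2/4}\mu(dy)\,dz\le\frac{e^{-r^2/4}+(3/2)^{-d/2}}2=o(1).$$

Thus $g_1^*(Y)\le\varphi(Y)/4$ with probability at least $2/5-o(1)$. As $p\ge\varphi/2$, (2) gives $\mathcal R(g_1^*)\ge1/40-o(1)$, uniformly in $K$. □

## 3. Upper bound for the L²-projection

A threshold removes an error that is uniformly small, even when that error has a very large L² norm. In the first subsection we construct a function whose bias is of this kind, up to a remainder that is small in L². In the second we complete it to a kernel for which the projection selects a suitable threshold.

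### 3.1. Approximation of the Gaussian density

**Proposition 3.1.** *Fix $a\ge1$ and put $\eta=\varphi_0e^{-a\sqrt d}$. There is a constant $C_a$ such that, for large $d$, some even function $K_0$ supported in $\{|z|\le e^d\}$ satisfies*

$$\|K_0\|_\infty\le\varphi_0\exp(C_ad^{2/3}),\qquad|K_0*\varphi-\varphi|\le\frac\eta4+\beta,\tag{4}$$

*where $\beta$ is a non-negative function with $\|\beta\|^2\le3\tau/a^2$.*

*Proof.* Constants in this proof may depend on $a$.

*Step 1: an entire approximation of $\varphi$.* Let $\xi\sim\mathcal N(0,1)$ and $T=2\sqrt a\,d^{1/4}$. We truncate the identity $e^{-u/2}=\mathbb E\cos(\xi\sqrt u)$ and define

$$H(x)=\varphi_0\,\mathbb E\big[\cos\big(\xi\sqrt{u(x)}\big);\,|\xi|\le T\big].$$

Where $u\ge0$, we have $|H-\varphi|\le2\varphi_0e^{-T^2/2}=o(\eta)$. Where $u<0$, a shift of $\xi$ gives

$$\varphi-H=\varphi\ \mathbb P\big(|\xi+\sqrt{-u}\,|>T\big).$$

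This probability is at most $2e^{-T^2/8}$ when $u\ge-a\sqrt d$. Hence, uniformly on $\mathbb R^d$,

$$|H-\varphi|\le o(\eta)+\varphi\,\big(o(1)+\mathbf 1_{u<-a\sqrt d}\big).\tag{5}$$

*Step 2: deconvolution.* With $u(\zeta)=\sum_j\zeta_j^2-d/2$, the function $H$ is entire on $\mathbb C^d$ and satisfies

$$|H(\zeta)|\le\varphi_0\exp\big(T\,|\mathrm{Im}\sqrt{u(\zeta)}|\big).$$

In particular it grows at most exponentially. We use the classical device of imaginary Gaussian noise (see [16]) and set $K_1(z)=\mathbb EH(z+iZ)$. This function is real and radial. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $K_1*\varphi=H$.

To bound $K_1$, take $z=re_1$ with $r\ge0$. Then

$$u(z+iZ)=(r+iZ_1)^2-\kappa^2,\qquad\kappa=\Big(d/2+\sum_{j\ge2}Z_j^2\Big)^{1/2}.$$

Let $v$ be the imaginary part of a square root of this number. Eliminating the real part of the root gives

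$$(v^2-Z_1^2)(v^2+r^2)=\kappa^2v^2.$$

If $r\ge2\kappa$, it follows that $v^2\le\frac43Z_1^2$. If $r<2\kappa$, the inequality $(\mathrm{Im}\sqrt w)^2\le(-\mathrm{Re}\,w)^++|\mathrm{Im}\,w|/2$ gives

$$v^2\le(d/2+|Z|^2-r^2)^++2\kappa|Z_1|.$$

Put $V=|Z_1|+(|Z|-\sqrt d)^+$. Then $\kappa\le2\sqrt d+V$ and $|Z|^2-d\le2\sqrt d\,V+V^2$. In both cases, therefore,

$$v^2\le(3d/2-r^2)^++6\sqrt d\,V+3V^2.$$

Gaussian concentration gives $\mathbb Ee^{V^2/16}\le2$. By Young's inequality,

$$T\big(6\sqrt d\,V+3V^2\big)^{1/2}\le\frac{V^2}{16}+C\big((Td^{1/4})^{4/3}+T^2\big).$$

Since $Td^{1/4}=2\sqrt{ad}$, we obtain

$$|K_1(z)|\le\varphi_0\exp\Big(C_1d^{2/3}+T\sqrt{(3d/2-|z|^2)^+}\Big).\tag{6}$$

*Step 3: removal of the central part.* Put $L=Ad^{5/6}$ and $\lambda=L/(16d)$. Choose the constant $A$ so large that $T/\sqrt L\le\lambda/4$ and $A^2/128\ge C_1+1$. Let

$$K_2(z)=K_1(z)\,\mathbf 1_{|z|^2\ge3d/2-L}.$$

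As $T\sqrt L=O(d^{2/3})$, (6) gives $\|K_2\|_\infty\le\varphi_0\exp(C_ad^{2/3})$.

Suppose that $u(x)\ge-L/2$, and put $S=3d/2-|x+Z|^2$. The formula

$$\mathbb Ee^{-\lambda|x+Z|^2}=(1+2\lambda)^{-d/2}e^{-\lambda|x|^2/(1+2\lambda)}$$

gives $\mathbb Ee^{\lambda S}\le e^{\lambda L/2+2d\lambda^2}$. On $\{S>L\}$ we have $T\sqrt S\le\lambda S/4\le\lambda S-3\lambda L/4$. Hence

$$|K_2*\varphi(x)-H(x)|\le\varphi_0e^{C_1d^{2/3}}\,\mathbb E\big[e^{T\sqrt S};S>L\big]\le\varphi_0e^{C_1d^{2/3}-L^2/(128d)}=o(\eta).$$

If instead $u(x)<-L/2$, then for large $d$,

$$|K_2*\varphi(x)|\le\|K_2\|_\infty\le\varphi_0e^{L/4}\le\varphi(x).$$

*Step 4: compact support.* Let $K_0=\chi K_2$, where $\chi(z)=(1-e^{-d}|z|)^+$. Since $\chi$ is $e^{-d}$-Lipschitz,

$$|K_0*\varphi-\chi\,(K_2*\varphi)|\le\sqrt d\,e^{-d}\|K_2\|_\infty=o(\eta).$$

Together with (5) and Step 3, this proves (4) with

$$\beta(x)=\varphi(x)\big(2\cdot\mathbf 1_{u(x)<-a\sqrt d}+o(1)+e^{-d}|x|\big).$$

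By (2), $\|\beta\|^2\le(2/a^2+o(1))\tau$. □

### 3.2. Construction of the kernel and error of the projection

**Proposition 3.2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For large $d$ and every $N\ge\exp(C_\varepsilon d^{2/3})$, some even compactly supported kernel gives $\mathcal R(g^*)\le\varepsilon$.*

*Proof.* Take $K_0$ from Proposition 3.1, with $a$ to be chosen at the end. Put $M=\varphi_0\exp(C_ad^{2/3})$, and assume that $N\ge d^3M^2/\eta^2$. The latter quantity is $\exp(O(d^{2/3}))$. All bounds below are uniform in $\mu$.

*Step 1: the sampling error.* Define

$$f_0=\frac1N\sum_iK_0(\cdot-X_i),\qquad\omega_i=K_0(\cdot-X_i)-K_0*p,\qquad\omega=\frac1N\sum_i\omega_i.$$

Fix $x$. If $|\omega(x)|>\eta/4$, then $|N^{-1}\sum_{i\ge2}\omega_i(x)|>\eta/8$. The second event is independent of $X_1$, and by Hoeffding's inequality it has probability at most $2e^{-d^3/128}$. Using $|\omega|\le2M$ and the symmetry between observations, we get

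$$\mathbb E\big[\omega(x)^2;|\omega(x)|>\eta/4\big]\le2M\,\mathbb E\big[|\omega_1(x)|;|\omega(x)|>\eta/4\big]\le4Me^{-d^3/128}\,\mathbb E|\omega_1(x)|.$$

The integral of the right side is at most $8M^2(2e^d)^de^{-d^3/128}=o(\tau)$.

Let $f_1=p+[f_0-p]_{\eta/2}$. By (4), $|f_0-f_1|\le\beta*\mu+|\omega|\mathbf 1_{|\omega|>\eta/4}$. Hence, for large $d$,

$$|f_1-p|\le\eta/2,\qquad\mathbb E\|f_0-f_1\|^2\le4\tau/a^2.\tag{7}$$

*Step 2: the kernel.* We add a thin plateau to $K_0$, whose role is to set the threshold. Fix $w\ge\max(2/\eta,d/\tau)$. Let $W$ be a centered box of volume $w$ whose first side has length $s$. Define

$$K=K_0+N\eta\,\mathbf 1_W+K',$$

where $K'$ is the multiple of the indicator of a centered ball that makes $\int K=1$. We take this ball so large that $\|K'\|^2\le\tau/d$.

Put $U=\bigcup_i(X_i+W)$ and $f_2=\eta\mathbf 1_U+f_1\mathbf 1_{U^c}$. Then

$$\hat p-f_2=(f_0-f_1)+f_1\mathbf 1_U+\eta\Big(\sum_i\mathbf 1_{X_i+W}-\mathbf 1_U\Big)+\frac1N\sum_iK'(\cdot-X_i).\tag{8}$$

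We have $|f_1|\le p+|f_0|$, and $p$ and $f_0$ are averages of translates of $\varphi$ and $K_0$. So both $\|f_1\mathbf 1_U\|$ and $\|p\mathbf 1_U\|$ are at most

$$N\sup_y\|\varphi\mathbf 1_{y+W}\|+N\sup_y\|K_0\mathbf 1_{y+W}\|,$$

which tends to zero as $s\to0$. The third term of (8) has norm at most $N\eta\sqrt w$. It vanishes unless two observations have first coordinates within $s$ of each other, an event of probability at most $N^2s$. We can thus choose $s$, independently of $\mu$, so that

$$\big(\mathbb E\|\hat p-f_2\|^2\big)^{1/2}\le(2/a+o(1))\sqrt\tau,\qquad\|p\mathbf 1_U\|^2\le\tau/d.\tag{9}$$

*Step 3: the projection of $f_2$.* Write $\Pi f_2=(f_2-\alpha)^+$ as in (1). Since $(f_2-\eta)^+\le p$, we have $\alpha\le\eta$. Since $(\eta-\alpha)|U|\le1$ and $|U|\ge w$, we also have

$$\alpha\ge\eta/2,\qquad\|\mathbf 1_U\Pi f_2\|^2\le1/|U|\le\tau/d.$$

Outside $U$, (7) now gives $|\Pi f_2-p|\le h$, where $h=\min(p,2\eta)$. This function satisfies $h\le2\eta$ and $\|h\|\le\sqrt\tau$. Splitting $\varphi$ at the level $d\eta$, we find

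$$\|h\|^2\le\int\langle h,\varphi(\cdot-y)\rangle\,\mu(dy)\le2\eta\int_{\varphi>d\eta}\varphi+\sqrt\tau\,\|\varphi\mathbf 1_{\varphi\le d\eta}\|\le\Big(\frac2d+\frac1a\Big)\tau.$$

The last step uses (2), because $\varphi\le d\eta$ implies $u\ge a\sqrt d$ for large $d$.

Finally, $\|g^*-\Pi f_2\|\le\|\hat p-f_2\|$. With (9), this gives

$$\mathcal R(g^*)^{1/2}\le\frac2a+\frac1{\sqrt a}+o(1).$$

It remains to choose $a$ large in terms of $\varepsilon$. □

## 4. Lower bound for an arbitrary kernel and threshold

The following proposition completes the proof of Theorem 2.1. It shows that the exponent cannot be improved by another kernel or by another rule for choosing the threshold.

**Proposition 4.1.** *There are absolute constants $\varepsilon_0,c>0$ such that the following holds for large $d$. Let $K$ be any kernel, let $N\le\exp(cd^{2/3})$, and let $g=(\hat p-\alpha)^+$, where $\alpha$ is any real measurable function of the sample. Then $\mathcal R(g)>\varepsilon_0$.*

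We assume that $\mathcal R(g)\le\varepsilon_0$ and derive a contradiction. In the first subsection we extract an entire function from $K$. In the next two we find a ray on which this function is large at one point and small on most of a long segment starting there. The last subsection shows that this is impossible.

### 4.1. Elimination of the threshold

In this section we use the constants

$$\gamma=10^{-8},\qquad a=10^6,\qquad r_d=\sqrt{d/2},\qquad r_*=r_d-a.$$

Let $\eta$ now be the value of $\varphi$ at radius $r_*$, and let $M=60N\eta$. Define

$$D=K-K(\cdot+e_1),\qquad\Delta(x)=\frac1N\sum_iD(x-X_i),\qquad\psi=[D]_M*\varphi.$$

The threshold cancels in differences:

$$\Delta(x)=g(x)-g(x+e_1)\quad\text{whenever }g(x)>0\text{ and }g(x+e_1)>0.\tag{10}$$

By (2) and the translation invariance of the L² norm, every mixture $p$ satisfies

$$\mathbb E\,\frac{(g-p)^2(Y)}{\varphi(Y)^2}\le\varepsilon_0,\qquad\mathbb E\,\frac{(g-p)^2(Y+e_1)}{\varphi(Y)^2}\le\varepsilon_0.\tag{11}$$

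Take $\mu=(\delta_0+\nu)/2$, where $\nu$ is any probability measure. Then $p\ge\varphi/2$, so $\mathbb P(g(Y)=0)\le4\varepsilon_0$. Since $\varphi(Y+e_1)=\varphi(Y)e^{-Y_1-1/2}$, the Cauchy–Schwarz inequality also gives

$$\mathbb P\big(g(Y+e_1)=0\big)\le2\big(\varepsilon_0\,\mathbb Ee^{2Y_1+1}\big)^{1/2}=2e\sqrt{\varepsilon_0}.$$

Moreover, $\mathbb E\|g-g(\cdot+e_1)\|^2\le2\,\mathbb E\|g\|^2\le8\tau$ when $\varepsilon_0\le1$. Hence, by (2) and (10),

$$\mathbb P\big(|\Delta(Y)|>\eta\big)\le10\sqrt{\varepsilon_0}+\frac8{d^2}+Q(\varphi>\eta/d).$$

For large $d$, the last term is at most $1/(2a^2)$ by (2). We take $\varepsilon_0$ small enough that the sum is at most $10^{-3}\gamma$.

Outside a set of $Q$-measure at most $10^{-3}$, we then have $\mathbb P(|\Delta(x)|>\eta)\le\gamma$. For such $x$, Lemma 1 of the Appendix gives $|\psi*\mu(x)|\le60\eta$. Thus, for every probability measure $\nu$,

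$$Q\big(|\psi+\psi*\nu|>120\eta\big)\le10^{-3}.\tag{12}$$

### 4.2. Upper bound for $\psi$ along most rays

We apply to (12) a random-sign argument of the kind used in [17]. Put $\eta'=180d\eta$. Fix points $y_1,\dots,y_d$ and signs $\sigma_1,\dots,\sigma_d$. Apply (12) to $\nu=\delta_0$ and to the empirical measures of the points $-y_j$ of each sign. This gives

$$Q\Big(x:\Big|\sum_j\sigma_j\psi(x+y_j)\Big|>\eta'\Big)\le3\cdot10^{-3}.$$

If one term exceeds $\eta'$ in absolute value, then so does the sum for at least half of the choices of signs. Therefore

$$Q\big(x:\max_j|\psi(x+y_j)|>\eta'\big)\le6\cdot10^{-3}.\tag{13}$$

Let $\Xi=\sqrt{\rho^2-1}\,Y'$, where $\rho$ is uniform on $[1,2]$, $Y'\sim Q$, and $\rho,Y',Y$ are independent. Put

$$G=\big\{x:\mathbb P(|\psi(x+\Xi)|>\eta')\le1/d\big\}.$$

Averaging (13) over independent copies $y_j$ of $\Xi$ gives $(1-e^{-1})\,Q(G^c)\le6\cdot10^{-3}$. Hence $Q(G^c)\le10^{-2}$.

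Given $\rho$, the vectors $Y$ and $(Y+\Xi)/\rho$ are jointly Gaussian, with common law $Q$ and correlation $1/\rho$. With the operators $P_\rho$ of Lemma 2, it follows that

$$\int\!\!\int_1^2\mathbf 1_{|\psi(\rho x)|>\eta'}\,P_\rho\mathbf 1_G(x)\,d\rho\,Q(dx)=\mathbb P\big(Y\in G,\ |\psi(Y+\Xi)|>\eta'\big)\le\frac1d.$$

By Lemma 2(ii), $\inf_{\rho>1}P_\rho\mathbf 1_G\ge1/2$ outside a set of $Q$-measure at most $0.16$. By Markov's inequality,

$$\big|\{\rho\in[1,2]:|\psi(\rho x)|>\eta'\}\big|\le d^{-1/2}$$

for all $x$ outside a set of $Q$-measure at most $0.16+2d^{-1/2}$.

The radius and the direction of $Y$ are independent. By Stirling's formula, the density of $|Y|-r_d$ converges locally uniformly to that of $\mathcal N(0,1/4)$. In particular, $\big||Y|-r_d\big|\le2$ with probability greater than $0.99$ for large $d$. Consequently, the unit vectors $\theta$ satisfying

$$\big|\{r\in[r_d+2,\,2r_d-4]:|\psi(r\theta)|>180d\eta\}\big|\le1\tag{14}$$

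form a set of uniform probability at least $0.8$.

### 4.3. Lower bound for $\psi$ at one point of a ray

We now take $p=\varphi$. Call a point $x$ *regular* if

$$\mathbb P\big(\Delta(x)\notin[\varphi(x)/4,\ \varphi(x)]\big)\le\gamma.$$

If the first coordinate of $x$ lies in $[0,1]$, then $\varphi(x+e_1)/\varphi(x)\in[1/5,2/3]$. If also $|g-\varphi|\le\varphi(x)/24$ at both $x$ and $x+e_1$, then (10) places $\Delta(x)$ in the required interval. By (11),

$$Q\big(x:0\le x_1\le1,\ x\text{ is not regular}\big)\le1152\,\varepsilon_0/\gamma.\tag{15}$$

For a uniform direction $\theta$, the variable $r_d\theta_1$ converges in law to $\mathcal N(0,1/2)$. It therefore lies in $[0,1]$ with probability greater than $0.4$ for large $d$. So the directions satisfying both this condition and (14) have probability at least $0.2$.

On the interval $I=[r_*-2,r_*+5]$, the density of $|Y|$ is bounded below by a positive absolute constant. If $\varepsilon_0$ is a sufficiently small absolute constant, (15) therefore provides one of these directions for which

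$$\big|\{r\in I:r\theta\text{ is not regular}\}\big|<1/2.$$

We fix this $\varepsilon_0$ and this $\theta$.

Cover the last set by an open set $O\subset\mathbb R$ of measure less than $1/2$. Let $r_1$ maximize on $I$ the function

$$r\longmapsto\big|O\cap[r_*-2,r]\big|-\tfrac12(r-r_*+2).$$

The maximum is non-negative, so $r_1\le r_*-1$. The function is strictly increasing near each point of $O$, so $r_1\notin O$. Thus $x^\circ=r_1\theta$ is regular. For $0<t\le2$, maximality also gives $|O\cap[r_1,r_1+3t]|\le3t/2$. Hence

$$r\theta\text{ is regular for some }r\in[r_1+t,\ r_1+3t].\tag{16}$$

Put $M_0=60N\varphi(x^\circ)$. Lemma 1 gives

$$\mathbb E\,[D(x^\circ-Z)]_{M_0}\ge\varphi(x^\circ)/5.\tag{17}$$

To pass from (17) to $\psi(x^\circ)$, we must lower the clipping level from $M_0$ to $M$. Let $m\in[M,M_0)$, and write $m=60N\varphi((r_1+t)\theta)$. Then $0<t\le2$ and $M_0/m\ge e^{r_1t}$. At the regular point $r\theta$ given by (16), we have $60N\varphi(r\theta)\le m$. Lemma 1 then yields

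$$\mathbb P\big(|D(r\theta-Z)|>m\big)\le q,\qquad q=10\gamma/N.$$

This point is within distance $3t$ of $x^\circ$. Since $\log(1/q)=O(d^{2/3})$ and $r_1\sim\sqrt{d/2}$, Lemma 2(i) gives, for large $d$,

$$\mathbb P\big(|D(x^\circ-Z)|>m\big)\le q\,e^{3t\sqrt{2\log(1/q)}}\le q\,e^{r_1t/2}\le q\sqrt{M_0/m}.$$

Integrating over $m\in[M,M_0)$, we see that lowering the clipping level changes the expectation in (17) by at most $2qM_0=1200\gamma\,\varphi(x^\circ)$. Since $r_*-r_1\ge1$, we conclude that

$$\psi(x^\circ)\ge\varphi(x^\circ)/6\ge\eta\,e^{r_1}/6.\tag{18}$$

### 4.4. End of the proof of Proposition 4.1

The function $\psi$ is the Gaussian convolution of a function bounded by $M$. It therefore extends to an entire function with $|\psi(x+iy)|\le Me^{|y|^2/2}$. Set

$$F(t)=\psi\big((r_1+t)\theta\big)/\eta,\qquad L=\sqrt{2c}\;d^{1/3}.$$

For large $d$ we have $60N\le e^{L^2}$, so $|F(t)|\le e^{L^2+|t|^2/2}$ on $\mathbb C$. By (14), $|F|\le180d$ on $[0,L]$, except on a set of measure at most $(r_d+2-r_1)+1\le a+5$. By (18), $F(0)\ge e^{r_1}/6$. Lemma 3 now gives

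$$\sqrt{d/2}\le21\sqrt{a+5}\,(2c)^{3/4}\sqrt d+O(\log d).$$

If $c$ is a sufficiently small absolute constant, this is false for large $d$. □

## Appendix A

### A.1. Lemma 1

*Let $\xi_1,\dots,\xi_N$ be i.i.d. real variables with average $\bar\xi$. Let $b>0$, $M=60Nb$ and $\gamma=10^{-8}$. If $\mathbb P(|\bar\xi|>b)\le\gamma$, then*

$$\mathbb P(|\xi_1|>M)\le10\gamma/N,\qquad\big|\mathbb E[\xi_1]_M\big|\le60b.$$

*If moreover $\mathbb P(\bar\xi\notin[b/4,b])\le\gamma$, then $\mathbb E[\xi_1]_M\ge b/5$.*

*Proof.* Montgomery-Smith's inequality ([12]; see also [3, Theorem 1.1.5]) states that the partial sums $S_k$ of i.i.d. variables satisfy

$$\mathbb P\big(\max_{k\le N}|S_k|>t\big)\le9\,\mathbb P\big(|S_N|>t/30\big).$$

Hence $\mathbb P(\max_i|\xi_i|>M)\le9\gamma$. By independence, $N\,\mathbb P(|\xi_1|>M)\le-\log(1-9\gamma)\le10\gamma$.

Let $S=\sum_i[\xi_i]_M$, with mean $m$ and variance $\sigma^2$. It equals $N\bar\xi$ with probability at least $1-9\gamma$. Suppose that $\mathbb ES^2>M^2$. Then

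$$\mathbb ES^4\le8(m^4+3\sigma^4+4M^2\sigma^2)\le56(\mathbb ES^2)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(S^2>M^2/2)\ge1/224$, which contradicts $\mathbb P(|S|>Nb)\le10\gamma$. Thus $\mathbb ES^2\le M^2$, and $|m|/N\le60b$.

Under the additional assumption, the Cauchy–Schwarz inequality gives

$$m/N\ge(1-10\gamma)\,b/4-60b\sqrt{10\gamma}\ge b/5.\qquad\square$$

### A.2. Lemma 2

*Let $A$ be a Borel subset of $\mathbb R^d$.*

*(i) If $\mathbb P(Z\in A)\le q$ with $0<q<1$, then $\mathbb P(Z+w\in A)\le q\exp\big(|w|\sqrt{2\log(1/q)}\big)$ for every $w\in\mathbb R^d$.*

*(ii) For $\rho>1$, put $P_\rho f(x)=\int f\big(x/\rho+\sqrt{1-\rho^{-2}}\,y\big)\,Q(dy)$. Then*

$$Q\big(\sup_{\rho>1}P_\rho\mathbf 1_A>1/2\big)\le16\,Q(A).$$

*Proof.* Both facts are classical. For (i), let $w\ne0$. Hölder's inequality gives, for $k>1$,

$$\mathbb P(Z+w\in A)=\mathbb E\big[\mathbf 1_A(Z)\,e^{w\cdot Z-|w|^2/2}\big]\le q^{1-1/k}e^{(k-1)|w|^2/2}.$$

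Take $k=1+\sqrt{2\log(1/q)}/|w|$.

For (ii) we use Rota's argument [15]. Let $(Y_t)$ be the stationary Ornstein–Uhlenbeck process with transition operators $P_{e^t}$. By reversibility,

$$m_t=P_{e^t}\mathbf 1_A(Y_t)=\mathbb P(Y_0\in A\mid Y_s,\ s\ge t).$$

This is a reverse martingale, and $\mathbb E[m_t\mid Y_0]=P_{e^{2t}}\mathbf 1_A(Y_0)$. The inequalities of Jensen and Doob give $\int(\sup_\rho P_\rho\mathbf 1_A)^2\,dQ\le4Q(A)$, and Markov's inequality concludes. □

### A.3. Lemma 3

*Let $L\ge1$ and $0<s\le L/4$. Let $F$ be entire and real on $\mathbb R$, with $|F(t)|\le e^{L^2+|t|^2/2}$ on $\mathbb C$. If $|F|\le B$ on $[0,L]$ outside a set of measure at most $s$, then*

$$|F(0)|\le1+(B+1)\exp\big(21\sqrt s\,L^{3/2}\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $F$ at zero of degree $n=\lceil6L^2\rceil\le7L^2$. Cauchy's estimates on the circle $|t|=3L$ give $|F-P|\le e^{11L^2/2}\,3^{-n}\le1$ on $[0,L]$.

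The Remez inequality [2, Section 5.1] states that, for a real polynomial $P$ of degree at most $n$ and a subset $E$ of positive measure of an interval $J$,

$$\sup_J|P|\le T_n\big(2|J|/|E|-1\big)\sup_E|P|,$$

where $T_n$ is the Chebyshev polynomial. With $\sigma=s/L\le1/4$, it yields

$$|P(0)|\le(B+1)\,T_n\Big(\frac{1+\sigma}{1-\sigma}\Big)\le(B+1)\Big(\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big)^n\le(B+1)\,e^{3n\sqrt\sigma}.$$

Since $3n\sqrt\sigma\le21\sqrt s\,L^{3/2}$, the lemma follows. □
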